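\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\cX}{{\cal X}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{{\rm P_c}}

\begin{document}
\title{A short proof of the strong converse for
classical and quantum list decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider list decoding over a memoryless classical or
classical-quantum channel with an arbitrary input alphabet and a
finite-dimensional output. Hayashi proved that, when the rate is
measured by the number of messages divided by the list size, the
capacity equals the ordinary one for every sequence of list sizes, and
that the strong converse holds. We give a simpler proof of this
theorem. The direct part follows from the ordinary coding theorem, as
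before. The strong converse part is proved from first principles, by
conditioning on correct decoding and applying the scalar inequalities
of Jensen and Cauchy--Schwarz. It needs no monotonicity of a
divergence, no minimax formula, no types and no compactness argument.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{list} decoder, in the sense of Elias \cite{Elias} and
Wozencraft \cite{Wo}, names $L$ out of $N$ possible messages, and it
errs only if the transmitted one is missing. For classical channels,
Nishimura \cite{Nish} proved that the error probability tends to one
when the rate of $N/L$ exceeds the ordinary capacity, and Ahlswede
\cite{Ah} studied lists of subexponential size. Hayashi \cite{Hay}
determined the capacity and proved the strong converse for all list
sizes, for both classical and classical-quantum channels with
finite-dimensional output. The substance of his theorem is the strong
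converse, which for $L=1$ is the theorem of Ogawa \& Nagaoka \cite{ON}
and Winter \cite{Win}.

Most proofs of such a converse have two steps. The first is an
inequality for testing an output state against a reference state.
Following Nagaoka \cite{Nag}, Hayashi takes it from the monotonicity of
the quantum relative R\'enyi entropy \cite{Petz}. One can instead use
variational formulas \cite{CG}, typical projections \cite{Win}, a trace
inequality for the logarithm \cite{ShW,Wilde}, or elementary
comparisons with the distributions of Nussbaum \& Szko{\l}a
\cite{NS,Li,LVK,CL}. The second step is to find a reference state that
suits every codeword. Hayashi uses the minimax formula for the
capacity, and then needs a limit in the R\'enyi order that is uniform
in the input. The usual alternative is a decomposition into types,
together with a finite net of states if the alphabet is infinite
\cite{Win,BHLSS}. The second step can be bypassed by strengthening
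Fano's inequality, but the quantum arguments of this kind known to us
rest on the tensorization of reverse hypercontractivity \cite{BDR} or
on a blowing-up lemma \cite{BT}.

In this paper, one idea settles both steps: we condition on correct
decoding. For a single message, the conditioned distribution gives the
testing inequality by Jensen's inequality. In the quantum case there is
no event to condition on, but the absolute values of the terms of the
trace $\Tr\rho Y$ serve equally well. For the whole code, we average
over the conditioned distribution of the message, and we build the
reference state from the corresponding average output. The mutual
information then appears by its very definition. There is no threshold
or R\'enyi order to choose, and the only matrix inequality beyond
positivity is $Y^2\le Y$ for $0\le Y\le I$.

Several ingredients are known. The direct part and the counting
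relation (\ref{count}) are taken from \cite{Hay}. Converses based on a
mean and a variance go back to Wolfowitz \cite{Wolf}. For classical
codes under the maximal error criterion, Augustin \cite{Aug} built the
reference distribution from the code itself; see also \cite{Ah2}.
Conditioning on success is the classical method of Gu \& Effros
\cite{GE} and Tyagi \& Watanabe \cite{TW}. The expansion of a test in
two eigenbases is due to \cite{NS}, and Li \cite{Li} used the resulting
distribution for a strong converse. Estimates similar to our
(\ref{key}) follow from \cite{ShW,Wilde,Li}. Our contribution is the
derivation of (\ref{key}) by a single change of measure, and the
averaging that leads from it directly to the theorem. We treat the
classical case of (\ref{key}) first, because it explains the quantum
one, although the quantum proof covers both.

\section{Main results}
A channel $W$ assigns to each letter $x$ of an arbitrary set $\cX$ a
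density matrix $W_x$ on a space of dimension $d<\infty$. In the
classical case, $W_x$ is a distribution on $d$ output symbols, which we
regard as a diagonal matrix. Logarithms are natural, and logarithms and
inverses of matrices are taken on their supports. For a finitely
supported distribution $p$ on $\cX$, put $W_p\defeq\sum_x p(x)W_x$ and
\begin{align*}
D(\rho\|\tau)&\defeq\Tr\rho(\log\rho-\log\tau),\\
I(p,W)&\defeq\sum_{x}p(x)D(W_x\|W_p),\\
C(W)&\defeq\sup_p I(p,W).
\end{align*}

An $L$-list code of length $n$ and size $N$ consists of codewords
$(\varphi_1(i),\ldots,\varphi_n(i))\in\cX^n$, $i=1,\ldots,N$, and
matrices $M_S\ge0$ with $\sum_S M_S\le I$, indexed by the $L$-element
subsets $S$ of $\{1,\ldots,N\}$. In the classical case, the $M_S$ are
the indicator functions of disjoint sets of output sequences. The
output state for message $i$, and the test that $i$ is on the list, are
\begin{align*}
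\rho_i\defeq W_{\varphi_1(i)}\otimes\cdots\otimes W_{\varphi_n(i)},
\qquad Y_i\defeq\sum_{S\ni i}M_S .
\end{align*}
As every list has $L$ members,
\begin{align}
0\le Y_i\le I,\qquad \sum_{i=1}^N Y_i=L\sum_S M_S\le L I .\label{count}
\end{align}
The probability of correct decoding is
\begin{align*}
\Pc\defeq\frac1N\sum_{i=1}^N\Tr\rho_iY_i .
\end{align*}

Fix a sequence $\{L_n\}$. Taking suprema over sequences of $L_n$-list
codes of length $n$, with sizes $N_n$ and probabilities of correct
decoding $\Pc^{(n)}$, we define
\begin{align*}
C(W,\{L_n\})&\defeq\sup\Bigl\{\varliminf\frac1n\log\frac{N_n}{L_n}
\Bigm|\lim\Pc^{(n)}=1\Bigr\},\\
C^\dagger(W,\{L_n\})&\defeq\sup\Bigl\{\varliminf\frac1n\log\frac{N_n}{L_n}
\Bigm|\varlimsup\Pc^{(n)}>0\Bigr\}.
\end{align*}

\begin{thm}[Hayashi \cite{Hay}]\label{main}
For every classical or classical-quantum channel $W$ with $d<\infty$
and every sequence $\{L_n\}$,
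\begin{align*}
C(W,\{L_n\})=C^\dagger(W,\{L_n\})=C(W).
\end{align*}
\end{thm}

For the direct part we use, as \cite{Hay} does, the direct part of the
ordinary coding theorem \cite{Sh,Ho,SW}: if $p$ is finitely supported
and $R<I(p,W)$, there are $1$-list codes of length $n$ and size
$K_n\ge e^{nR}$ with $\Pc^{(n)}\to1$. This is the only result of
information theory that our proof quotes. Given such a code, take as
messages the pairs $(k,j)$ with $1\le k\le K_n$ and $1\le j\le L_n$.
Send the codeword of $k$, and list all the pairs whose first entry is
the decoded one. The probability of correct decoding is unchanged and
$N_n/L_n=K_n$, so
\begin{align*}
C(W)\le C(W,\{L_n\})\le C^\dagger(W,\{L_n\}).
\end{align*}

For the strong converse part, we prove in the next section that every
$L$-list code with $\Pc>0$ satisfies
\begin{align}
\log\frac NL\le nC(W)+\sqrt{\frac{nd}{\Pc}}+2\log\frac1{\Pc}.
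\label{fano}
\end{align}
If $\varlimsup\Pc^{(n)}>0$, the last two terms are $O(\sqrt n)$ along a
subsequence. Hence (\ref{fano}) gives $C^\dagger(W,\{L_n\})\le C(W)$,
and Theorem \ref{main} follows.

\begin{rem}
The converse can also be reduced to the case $L=1$ by a standard random
thinning, even for exponential lists. Keep a uniformly random set of
$\lceil N/L\rceil$ messages, and output a random kept member of the
list. Given that the transmitted message is listed, the expected number
of other kept members is less than one. By convexity of $1/(1+t)$, some
such subcode is decoded correctly with probability at least $\Pc/2$.
This reduction leaves all the work to the ordinary strong converse,
and we do not use it. The proof below includes the case $L=1$.
\end{rem}

\section{Proof of Strong Converse Part}
Let $\rho$ and $\tau$ be states with $\supp\rho\subseteq\supp\tau$.
Fix orthonormal eigenbases, so that
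$\rho=\sum_a r_a|u_a\rangle\langle u_a|$ and
$\tau=\sum_b t_b|v_b\rangle\langle v_b|$. As in \cite{NS}, define a
distribution $P$, and a random variable $Z$ on its support, by
\begin{align*}
P(a,b)\defeq r_a|\langle u_a|v_b\rangle|^2,\qquad
Z(a,b)\defeq\log\frac{r_a}{t_b}.
\end{align*}
In the classical case, $Z$ is the log-likelihood ratio under $\rho$.
The marginals of $P$ are $r_a$ and $\langle v_b|\rho|v_b\rangle$, so
the mean of $Z$ is $D(\rho\|\tau)$. We write $V(\rho\|\tau)$ for its
variance. For product states we use product eigenbases. Then $Z$ is a
sum of independent variables, so both $D$ and $V$ are additive.
Moreover,
\begin{align}
V(\rho\|\tau)\le\E_P\bigl[e^Z+e^{-Z}-2\bigr]\le\Tr\rho\tau^{-1},
\label{var}
\end{align}
because $z^2\le e^z+e^{-z}-2$, $e^Z\le1/t_b$ and $\E_Pe^{-Z}\le\Tr\tau=1$.

In the subsections below we show that, if $0\le Y\le I$ and
$\alpha\defeq\Tr\rho Y>0$, then $\beta\defeq\Tr\tau Y$ is positive and
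\begin{align}
\log\frac{\alpha^2}{\beta}\le
D(\rho\|\tau)+\sqrt{\frac{V(\rho\|\tau)}{\alpha}} .\label{key}
\end{align}

We now deduce (\ref{fano}). Put $\alpha_i\defeq\Tr\rho_iY_i$.
Conditioned on correct decoding, the message has the distribution
\begin{align*}
\pi(i)\defeq\frac{\alpha_i}{N\Pc}.
\end{align*}
Let $p$ be the distribution of the letter $\varphi_l(i)$, where $i$ is
drawn from $\pi$ and $l$ is an independent uniform position. Put
$\tau\defeq W_p^{\otimes n}$ and $\beta_i\defeq\Tr\tau Y_i$. If
$\pi(i)>0$, every letter of the $i$th codeword has positive probability
under $p$, so $\supp\rho_i\subseteq\supp\tau$. Additivity and
(\ref{var}) give
\begin{align*}
\E_\pi D(\rho_i\|\tau)&=n\sum_xp(x)D(W_x\|W_p)=nI(p,W),\\
\E_\pi V(\rho_i\|\tau)&\le n\sum_xp(x)\Tr W_xW_p^{-1}\le nd .
\end{align*}
Since $\sum_i\beta_i\le L$ by (\ref{count}), we also have
\begin{align*}
\E_\pi\frac1{\alpha_i}\le\frac1{\Pc},\qquad
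\E_\pi\frac{\beta_i}{\alpha_i}\le\frac{L}{N\Pc}.
\end{align*}
Average (\ref{key}) over $\pi$, using the Cauchy--Schwarz inequality
for the square root and Jensen's inequality for the logarithms:
\begin{align*}
0&\le\E_\pi\biggl[D(\rho_i\|\tau)+\sqrt{\frac{V(\rho_i\|\tau)}{\alpha_i}}
+\log\frac{\beta_i}{\alpha_i}+\log\frac1{\alpha_i}\biggr]\\
&\le nI(p,W)+\sqrt{\frac{nd}{\Pc}}+\log\frac{L}{N\Pc}+\log\frac1{\Pc}.
\end{align*}
As $I(p,W)\le C(W)$, this is (\ref{fano}). It remains to prove
(\ref{key}), in which we abbreviate the mean and the variance to $D$
and $V$.

\subsection{Proof of (\ref{key}): Classical Case}
Here $Y$ is a set, with $\alpha=\rho(Y)$ and $\beta=\tau(Y)$. Let $\mu$
be $\rho$ conditioned on $Y$. Then
\begin{align*}
\E_\mu e^{-Z}\le\frac\beta\alpha,\qquad
\E_\mu(Z-D)^2\le\frac V\alpha .
\end{align*}
Hence $\beta>0$, and Jensen's inequality gives
$\log(\alpha/\beta)\le\E_\mu Z\le D+\sqrt{V/\alpha}$. This implies
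(\ref{key}), as $\alpha\le1$.\hfill$\blacksquare$

\subsection{Proof of (\ref{key}): Quantum Case}
In place of conditioning, we take absolute values in the expansion
\begin{align*}
\alpha=\sum_{a,b}r_a\langle u_a|v_b\rangle\langle v_b|Y|u_a\rangle
\end{align*}
and normalize. That is, with $y_{ab}\defeq|\langle v_b|Y|u_a\rangle|$,
we define the probability distribution
\begin{align}
\mu(a,b)\defeq\frac1m\sqrt{P(a,b)}\,\sqrt{r_a}\,y_{ab}.\label{mu}
\end{align}
The normalizing constant satisfies $m\ge\alpha$ by the triangle
inequality. Since $Y^2\le Y$,
\begin{align*}
\sum_{a,b}r_ay_{ab}^2=\Tr\rho Y^2\le\alpha,\quad
\sum_{a,b}t_by_{ab}^2=\Tr\tau Y^2\le\beta .
\end{align*}
Summing over the support of $P$, where $\sqrt{r_a}\,e^{-Z/2}=\sqrt{t_b}$,
we obtain from the Cauchy--Schwarz inequality
\begin{align*}
\E_\mu e^{-Z/2}
&=\frac1m\sum\sqrt{P}\cdot\sqrt{t_b}\,y_{ab}
\le\frac{\sqrt\beta}{\alpha},\\
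\E_\mu(Z-D)
&=\frac1m\sum\sqrt{P}\,(Z-D)\cdot\sqrt{r_a}\,y_{ab}
\le\sqrt{\frac V\alpha}.
\end{align*}
Hence $\beta>0$, and Jensen's inequality gives
\begin{align*}
\log\frac{\alpha^2}{\beta}\le-2\log\E_\mu e^{-Z/2}
\le\E_\mu Z\le D+\sqrt{\frac V\alpha}.
\end{align*}
This proves (\ref{key}), and the proof of Theorem \ref{main} is
complete.\hfill$\blacksquare$

\section{Concluding remark}
Non-commutativity is handled by the choice (\ref{mu}), and the list
size enters only through $\sum_i\beta_i\le L$. The minimax formula is
unnecessary because $D(\rho_i\|\tau)\le nC(W)$ is needed only on
average over the correctly decoded messages. Further, $p$ is a mixture
of the empirical distributions of the codewords. So if every codeword
obeys a cost constraint $\frac1n\sum_lc(\varphi_l(i))\le\Gamma$, then
(\ref{fano}) holds with $C(W)$ replaced by the supremum of $I(p,W)$
subject to $\sum_xp(x)c(x)\le\Gamma$.

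The proof in \cite{Hay} also shows that $\Pc$ decays exponentially
above the capacity. Theorem \ref{main} does not require this, but the
same $\mu$ and $\pi$ yield it with an explicit exponent. Let
$0<s\le1$. Replacing $Z-D$ by $e^{sZ/2}$ in the second Cauchy--Schwarz
estimate gives $\E_\mu e^{sZ/2}\le(\E_Pe^{sZ}/\alpha)^{1/2}$, and so
\begin{align*}
s\log\frac{\alpha^2}{\beta}\le s\,\E_\mu Z
\le\log\E_Pe^{sZ}+\log\frac1\alpha .
\end{align*}
The quantity $\log\E_Pe^{sZ}$ is additive. For a single letter $x$ it
is at most $sD(W_x\|W_p)+s^2\Tr W_xW_p^{-1}$, by $\log t\le t-1$,
(\ref{var}) and
\begin{align*}
e^{sz}-1-sz\le e^{sz}+e^{-sz}-2\le s^2(e^z+e^{-z}-2).
\end{align*}
Averaging over $\pi$ as before, we find
\begin{align*}
\Pc^{1+2s}\le(L/N)^s\,e^{n(sC(W)+s^2d)} .
\end{align*}
If $\log(N/L)\ge n(C(W)+\delta)$ with $0<\delta\le2d$, the choice
$s=\delta/(2d)$ gives $\Pc\le e^{-n\delta^2/(12d)}$.

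\end{document}
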